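# Computing Krylov iterates and powers of integer matrices without repeated squaring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a field, the Krylov iterates $u,Au,\dots,A^{n-1}u$ and the power $A^n$ of an $n\times n$ matrix cost about one matrix product, and avoiding repeated squaring saves a logarithmic factor. We ask what can be saved over the integers, where squaring takes $\tilde O(n^{\omega+1}\beta)$ bit operations for entries of $\beta$ bits. We give a Las Vegas algorithm that computes the $n$ iterates in $\tilde O(n^3\beta)$ bit operations, which is softly linear in their worst-case size. We also give a Monte Carlo algorithm that computes $A^kU$, for $U$ with $m$ columns, in $\tilde O(n^{\omega_\kappa}\beta)$ bit operations whenever $mk\le n^\kappa$. Here $\kappa\ge1$ is fixed and $\omega_\kappa$ is a feasible exponent for multiplying an $n\times n$ matrix by an $n\times n^\kappa$ one. Thus $A^nu$ costs $\tilde O(n^\omega\beta)$ and $A^n$ costs $\tilde O(n^{\omega_2}\beta)$, which is polynomially faster than squaring unless the exponent of matrix multiplication is 2. An exponent below the best possible $\omega_2$ for the powers $A^k$, $k\le n$, would improve on the Eisenbrand–Grandoni bound for 4-cliques. No genericity is assumed. The main new tool is a way to multiply by a Krylov matrix through a chain of roundings and changes of modulus.

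**Keywords:** Krylov iteration; matrix powering; bit complexity.

## 1. Introduction

We study the bit complexity of Krylov iterates and powers of a matrix $A\in\mathbb Z^{n\times n}$. For $U=[u_1\ \cdots\ u_m]\in\mathbb Z^{n\times m}$ and $d\in\mathbb N^m$, the *Krylov matrix* $\mathrm K_d(A,U)$ has the columns $A^iu_j$, $0\le i<d_j$, and $\mathrm{Orb}(A,U)$ is the span of all the $A^iu_j$. The *maximal Krylov basis* is the basis $\mathrm K_d(A,U)$ of $\mathrm{Orb}(A,U)$ with lexicographically largest $d$.

Over a field, Keller-Gehrig [KG85] computes this basis by repeated squaring. Neiger, Pernet and Villard [NPV24] show that polynomial matrix fractions can replace most of the squarings. This reduces the logarithmic overhead over one matrix product, and it does the same for $A^k$ through the Frobenius form [Gie95].

Over $\mathbb Z$ the numbers grow. If the input entries have $\beta$ bits, with $\beta\ge\log_2n$, those of $A^k$ have $O(k\beta)$ bits. Squaring then costs $\tilde O(n^\omega k\beta)$, and so does running a field algorithm modulo enough primes. Yet the matrix being iterated has short entries, and neither method makes use of this after its first step. We ask whether one can, and obtain three results.

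- For $|d|\le n$ and $k=\max_jd_j$, a Las Vegas algorithm computes $\mathrm K_d(A,U)$ in $\tilde O(n^\omega k^{3-\omega}\beta)\subseteq\tilde O(n^3\beta)$ bit operations (Theorem 3.5). For $m\le n$, the maximal Krylov basis is obtained at this cost by a Monte Carlo algorithm.
- For fixed $\kappa\geq 1$ and $mk\le n^\kappa$, a Monte Carlo algorithm computes $A^kU$ in $\tilde O(n^{\omega_\kappa}\beta)$ bit operations (Theorem 4.2). This is the bound one gets for the last multiplication $A\cdot(A^{k-1}U)$ alone, by cutting the long entries into $\beta$-bit digits.
- Counting the 4-cliques of a graph reduces to computing one power $A^k$, with $k\le n$ and short entries, of a matrix of almost the same dimension (Theorem 5.1).

The table gives the resulting exponents of $n$ for $\beta=O(\log n)$. The values in parentheses use the recent rectangular and square bounds of [Uzn26, OAI26] and hold up to any $\varepsilon>0$.

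| Task | Output size | Repeated squaring | This paper |
|---|---|---|---|
| $u,Au,\dots,A^{n-1}u$ | $3$ | $\omega+1$ (3.25) | $3$ |
| $A^nu$ | $2$ | $\omega+1$ (3.25) | $\omega$ (2.25) |
| $A^n$ | $3$ | $\omega+1$ (3.25) | $\omega_2$ (3.125) |

Baby steps and giant steps, as in [KV04], can lower the squaring exponent in the first two rows. We know of no earlier algorithm that reaches the output size in the first row or $\omega$ in the second. Nor do we know of one that improves the exponent in the third. For polynomial matrices of fixed dimension, [BNY23] gains logarithmic factors over binary powering. Costs close to the output size are known for inversion, starting with [JV05].

*Overview of the approach.* We use block Krylov projections [Cop94, KV04] of widths $n,n/2,\dots,1$. At level $\ell$ there are $n/2^\ell$ vectors, each iterated $O(2^\ell)$ times, so the integers have $O(2^\ell\beta)$ bits. The recurrence satisfied by these iterates has very large rational coefficients, but it is only needed modulo an integer of $O(2^\ell\beta)$ bits.

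This scheme of nested projections with growing precision is due to Villard [Vil26]. He uses it to compute the characteristic polynomial over a commutative ring in $O(n^\omega)$ operations. Section 3 adapts it to $\mathbb Z$, with random projections and primes in place of his homotopy and with arbitrary invariant factors. Applying the recurrences to unprojected iterates then gives the first result.

Powering also requires a way back, from coordinates on a long Krylov sequence to the vector they represent. Doing this modulo one large integer would cost as much as squaring. In Section 4 we compute fractional parts instead. At each level we round to a modulus of half the length and double the number of vectors. All the digits of the result then come out of one rectangular product with short entries. The use of fractional parts is borrowed from scaled remainder trees [Ber04], and the rounding resembles modulus switching in lattice cryptography [BV11]. Matrices with many invariant factors are handled by distributing $x^k$ among the levels.

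*Computational model.* We count bit operations, and $\tilde O$ hides powers of logarithms of the parameters. Integer and polynomial arithmetic, reduction modulo many primes and Chinese remaindering take softly linear time [GG13].

For $\kappa\ge1$, we call $\omega_\kappa$ *feasible* if $n\times n$ and $n\times\lceil n^\kappa\rceil$ matrices with $b$-bit entries can be multiplied in $\tilde O(n^{\omega_\kappa}b)$. Necessarily $\omega_\kappa\ge\kappa+1$. Every number larger than the usual exponent $\omega(1,1,\kappa)$ in characteristic zero is feasible. We write $\omega=\omega_1\le3$. Once $\kappa$ is fixed, we put
$$\mu(r,N)=r^{\omega_\kappa}\lceil N/r^\kappa\rceil\ \ge\ rN .$$
An $r\times r$ by $r\times N$ product then costs $\tilde O(\mu(r,N)b)$.

*Notation.* From now on, $\beta\ge2$ is an integer such that $n\max(1,|a|)\le2^\beta$ for every entry $a$ of $A$ and $U$. We write $\|\cdot\|$ for the maximum norm and its operator norm, so that $\|A\|,\|A^{\mathsf T}\|\le2^\beta$. A vector of $t$ blocks $c_0,\dots,c_{t-1}$ is identified with the polynomial vector $\sum_ic_ix^i$.

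## 2. Invariant factors, block Hankel systems

We collect two classical tools. Their proofs are given in Appendix A and Section 6.

Let $s_1,\dots,s_n$ be the monic invariant factors of a matrix $A$ over a field, including the trivial ones, with $s_{i+1}\mid s_i$. Put $\nu_r=\deg s_1+\dots+\deg s_r$.

**Lemma 2.1** (see [KV04, Sec. 2]). *Let $1\le r\le n$.*

1. *If $R$ has $r$ columns, then $\dim\mathrm{Orb}(A,R)\le\nu_r$. In case of equality, the invariant factors of $A$ on this subspace are $s_1,\dots,s_r$, up to trivial ones.*
2. *Over $\mathbb Q$, if $rt>n$, there are $n\times r$ matrices $V,R$ such that $(V^{\mathsf T}A^{i+j}R)_{0\le i,j<t}$ has rank $\nu_r$.*

**Lemma 2.2.** *Let $H=(M_{i+j})_{0\le i,j<t}$ have $r\times r$ blocks over $\mathbb F_p$, and let $N\ge1$. In $\tilde O(t\,\mu(r,N)\log p)$ bit operations one can solve $N$ consistent systems $Hc=h$. At the same cost one can compute the gcd of the entries of all the polynomial vectors in $\ker H$.*

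## 3. Krylov iterates via nested projections

### 3.1 Levels and good primes

Padding with zeros, we assume that $n=2^L\ge2$. Let $s_1,\dots,s_n\in\mathbb Z[x]$ be the invariant factors of $A$ over $\mathbb Q$. For $0\le\ell\le L$, put
$$n_\ell=n/2^\ell,\qquad t_\ell=2^{\ell+2},\qquad f_\ell=s_{n_\ell}.$$
Then $f_0\mid f_1\mid\dots\mid f_L$, and $f_L$ is the minimal polynomial. We have $\deg f_\ell\le2^\ell$, since $n_\ell\deg f_\ell\le n$. The roots of $f_\ell$ have modulus at most $2^\beta$. Hence its coefficients and $\|f_\ell(A)\|$ are bounded by $2^{(\beta+1)2^\ell}$.

Let $\Gamma$ be the least power of two with $\Gamma\ge64n(L+1)$. Draw $n\times n$ matrices $R$ and $V^1$ with independent uniform entries in $\{0,\dots,\Gamma-1\}$. Set $V=V^0+V^1$, where $V^0$ is a fixed integer matrix with entries bounded by $2^\beta$. It is zero except in Section 3.3.

Let $R_\ell$ and $V_\ell$ consist of the first $n_\ell$ columns of $R$ and $V$. Define
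$$C_\ell=\begin{bmatrix}R_\ell&AR_\ell&\cdots&A^{t_\ell-1}R_\ell\end{bmatrix},\qquad 
O_\ell=\begin{bmatrix}V_\ell^{\mathsf T}\\ \vdots\\ V_\ell^{\mathsf T}A^{t_\ell-1}\end{bmatrix},\qquad M^{(\ell)}_i=V_\ell^{\mathsf T}A^iR_\ell .$$
These have sizes $n\times4n$, $4n\times n$ and $n_\ell\times n_\ell$. The product $H_\ell=O_\ell C_\ell$ is the block Hankel matrix $(M^{(\ell)}_{i+j})$.

The *value at level $\ell$* of a polynomial vector $c=\sum c_ix^i$ of dimension $n_\ell$ is $\sum A^iR_\ell c_i$. It equals $C_\ell c$ if $\deg c<t_\ell$. Multiplying $c$ by a polynomial $g$ multiplies its value by $g(A)$.

A prime $p$ is *good* if the following two conditions hold.

- (G1) The invariant factors of $A\bmod p$ are the reductions of $s_1,\dots,s_n$.
- (G2) For every $\ell$, the matrix $H_\ell$ without its last block row and column has rank at least $\nu_{n_\ell}$ modulo $p$.

Let $b=c_1\beta$ and $X_\ell=2^{b2^\ell}$, so that $X_{\ell+1}=X_\ell^2$. Draw $5bn$ distinct random primes below $(n\beta)^{c_0}$. Here $c_0$ is a large absolute constant. The integer $c_1\ge8$, with $c_1=O(c_0)$, is large enough that the primes are smaller than $X_0$ and that
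$$\text{the entries of }A^iR\text{ and }V^{\mathsf T}A^i\text{ are at most }X_\ell/(4n)\text{ in absolute value, for }i\le t_\ell. \tag{1}$$
In particular $\|C_\ell\|,\|O_\ell\|\le X_\ell$, and the entries of $M_i^{(\ell)}$ are bounded by $X_\ell^2$ for $i\le2t_\ell$. Let $q_\ell$ be the shortest product of initial primes of the list that reaches $X_\ell^5$. Thus
$$X_\ell^5\le q_\ell<X_\ell^6 .$$

**Lemma 3.1.** *With probability at least $15/16$, all the drawn primes are good.*

*Proof.* We have $n_\ell(t_\ell-1)>n$. By Lemma 2.1, some minor of order $\nu_{n_\ell}$ of the matrix in (G2) is a nonzero polynomial in the entries of $V$ and $R$. Its degree is at most $2n$. By the Schwartz–Zippel lemma, these $L+1$ minors are all nonzero with probability at least $31/32$. They are then integers of $(n\beta)^{O(1)}$ bits.

Let $F$ be the Frobenius form of $A$, whose entries are integers of $O(n\beta)$ bits. By Cramer's rule, the rational solutions of $AP=PF$ have an integer basis with entries of $(n\beta)^{O(1)}$ bits. Some combination $P$ of this basis with coefficients in $\{0,\dots,n\}$ is nonsingular. Condition (G1) holds whenever $p\nmid\det P$.

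So every bad prime divides one nonzero integer of $(n\beta)^{O(1)}$ bits, where the exponent does not depend on $c_0$. For large $c_0$, a union bound shows that a bad prime is drawn with probability at most $1/32$. ∎

We assume that the primes are good, except where stated. With bad choices, a system may be inconsistent or a value may exceed its stated bound. The algorithms then stop with failure, so the cost bounds hold for every run.

**Lemma 3.2.** *Modulo a good prime $p$, the following hold for every $\ell$.*

1. *The subspaces $\operatorname{im}C_\ell$ and $\ker O_\ell$ are $A$-invariant, and $\mathbb F_p^n=\operatorname{im}C_\ell\oplus\ker O_\ell$.*
2. *The matrix $f_\ell(A)$ vanishes on $\ker O_\ell$.*
3. *The gcd of the entries of the vectors in $\ker H_\ell$ is $f_\ell$.*

*Proof.* Write $r=n_\ell$ and drop the index $\ell$. By (G2), the first $t-1$ blocks of $C$ span a space of dimension at least $\nu_r$. By (G1) and Lemma 2.1, this space is $\mathrm{Orb}(A,R_\ell)$, it has dimension $\nu_r$, and its invariant factors are $s_1,\dots,s_r$. Likewise the rows of $O$ span $\mathrm{Orb}(A^{\mathsf T},V_\ell)$, of dimension $\nu_r$. Hence $\ker O$ is invariant and has dimension $n-\nu_r$. Since $OC$ has rank at least $\nu_r$, this kernel meets $\operatorname{im}C$ trivially. This proves item 1.

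The images of $\mathbb F_p^n$ and of $\operatorname{im}C$ under $f(A)=s_r(A)$ both have dimension $\sum_{i\le r}(\deg s_i-\deg s_r)$. Item 2 follows from the direct sum.

Let $\mathcal R\subseteq\mathbb F_p[x]^r$ be the module of vectors with value zero. It contains the columns of a monic $r\times r$ matrix of degree $t-1$. Division by this matrix shows that $\mathcal R$ is generated by its elements of degree less than $t$. These form $\ker C$, which equals $\ker H$ by item 1. Since $\mathbb F_p[x]^r/\mathcal R\simeq\operatorname{im}C$, a basis of $\mathcal R$ has Smith form $\operatorname{diag}(s_r,\dots,s_1)$. The gcd of its entries is therefore $s_r$. ∎

### 3.2 Operations at one level

The cost of handling $N\geq1$ vectors at level $\ell$ will be
$$T_\ell(N)=4^\ell\beta\,\mu(n_\ell,N).$$
This dominates, up to a constant, the size of $N$ vectors of $O(n)$ integers with $O(2^\ell\beta)$ bits each. We will use two estimates:
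$$T_\ell(N)=O(n^{\omega_\kappa}\beta)\quad\text{if }N=O(n^\kappa/2^\ell), \tag{2}$$
$$T_\ell(n)=2^{(3-\omega)\ell}\,n^\omega\beta\quad\text{if }\kappa=1. \tag{3}$$
For (2), note that $\lceil N/n_\ell^\kappa\rceil=O(2^{(\kappa-1)\ell})$. This gives $T_\ell(N)=O(2^{(\kappa+1-\omega_\kappa)\ell}n^{\omega_\kappa}\beta)$, and $\omega_\kappa\ge\kappa+1$.

**Lemma 3.3.** *Suppose that the $M_i^{(\ell)}$ are known for $i<2t_\ell$. In $\tilde O(T_\ell(N))$ bit operations one can compute $f_\ell$, and perform any of the following operations modulo $q_\ell$ on $N$ inputs.*

- `Extend`: *given $O_\ell w$, find $V_\ell^{\mathsf T}A^iw$ for $i<4t_\ell$.*
- `Reduce`: *given $c$ of degree less than $2t_\ell$, find $c'$ of degree less than $t_\ell$ with the same value at level $\ell$.*
- `Apply`: *given $O_\ell w$ and a multiple $g$ of $f_\ell$ with $\deg g\le t_\ell$, find $c$ such that $C_\ell c\equiv g(A)w$. Each input may have its own $g$.*

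*Proof.* We work modulo each of the $O(2^\ell\beta)$ prime factors of $q_\ell$ and finish by Chinese remaindering. It suffices to spend $\tilde O(t_\ell\,\mu(n_\ell,N))$ per prime. We drop the index $\ell$, also from $V_\ell$ and $R_\ell$. Lemmas 2.2 and 3.2 give $f$ modulo $q$, hence over $\mathbb Z$.

For `Extend`, the rows of $V^{\mathsf T}A^t$ lie in the row space of $O$. So the system $PH=[M_t\ \cdots\ M_{2t-1}]$ is consistent, and we solve its transpose by Lemma 2.2. For any solution $P=[P_0\ \cdots\ P_{t-1}]$, the matrix $PO-V^{\mathsf T}A^t$ vanishes on $\operatorname{im}C$ and on $\ker O$. Therefore
$$V^{\mathsf T}A^t=PO=\sum_{i<t}P_iV^{\mathsf T}A^i. \tag{4}$$
Put $D=I-\sum_iP_ix^{t-i}$ and $h=\sum_{i\ge0}V^{\mathsf T}A^iw\,x^i$. By (4), $Dh$ is a polynomial of degree less than $t$, so it is determined by $Ow$. We obtain $h\bmod x^{4t}$ by Newton inversion of $D$ and two polynomial matrix products. Taking the columns of $R$ for $w$ also gives $M_i$ for $i<4t$.

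For `Reduce`, let $y$ be the value of $c$. The blocks $\sum_jM_{i+j}c_j$ of $Oy$ come from one polynomial matrix product. Solve $Hc'=Oy$, which is consistent because $y\in\operatorname{im}C$. Then $y-Cc'$ lies in $\operatorname{im}C\cap\ker O=0$.

For `Apply`, solve $He=Ow$, which is consistent by the direct sum. Then $w-Ce\in\ker O$, and $g(A)$ annihilates this vector. So $g(A)w$ is the value of $ge$, and we apply `Reduce` to $ge$. ∎

A vector of degree less than $t_{\ell+1}$ at level $\ell+1$, padded with zero entries, has the same value at level $\ell$. Hence `Reduce` turns $c$ into $c'$ with $C_\ell c'\equiv C_{\ell+1}c\pmod{q_\ell}$.

### 3.3 Computing a Krylov matrix

**Algorithm 1** `Descend`$(W,\lambda)$

*Input:* $W\in\mathbb Z^{n\times N}$ with entries bounded by $2^\beta$, and $\lambda\le L$.
*Output:* the integer matrices $O_\ell W$ and $M_i^{(\ell)}$, for $i<2t_\ell$ and $\ell\le\lambda$.

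1. Compute $O_0W$ and $M_0^{(0)},\dots,M_7^{(0)}$ directly.
2. For $\ell=0,\dots,\lambda-1$:
   - apply `Extend` at level $\ell$ to the columns of $W$ and of $R_\ell$;
   - extract $O_{\ell+1}W$ and the $M_i^{(\ell+1)}$ modulo $q_\ell$;
   - lift them to the symmetric range.

**Lemma 3.4.** *Algorithm `Descend` is correct and uses $\tilde O(\sum_{\ell\le\lambda}T_\ell(N))$ bit operations.*

*Proof.* The required blocks are submatrices of those returned by `Extend`, since $2t_{\ell+1}=4t_\ell$. By (1), their entries are bounded by $X_{\ell+1}^2=X_\ell^4<q_\ell/2$, so the lifts are exact. The cost follows from Lemma 3.3 and $T_\ell(n_\ell)=T_\ell(1)$. ∎

**Theorem 3.5.** *Let $A\in\mathbb Z^{n\times n}$, $U\in\mathbb Z^{n\times m}$, and $d\in\mathbb Z_{>0}^m$ with $|d|=\sum_j d_j\le n$. Let $k=\max_jd_j$. A Las Vegas algorithm computes $\mathrm K_d(A,U)$ in an expected $\tilde O(n^\omega k^{3-\omega}\beta)$ bit operations.*

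*Proof.* Take $\kappa=1$. Sort the columns so that $d_1\ge d_2\ge\cdots$, which gives $d_j\le n/j$. Let $\lambda$ be minimal with $t_\lambda\ge k$, so that $2^\lambda\le k$.

Run `Descend`$(I,\lambda)$ for the matrix $A^{\mathsf T}$. The rows of $O_\ell$ give $A^iv_j$ for $j\le n_\ell$ and $i<t_\ell$, where $v_j$ is column $j$ of $V$. If $\ell$ is minimal with $t_\ell\ge d_j$, then $2^\ell\le d_j\le n/j$, so $j\le n_\ell$. Thus we obtain the first $d_j$ iterates of each $v_j$.

Do this twice with the same $V^1$, once with $V^0=[U\ \ 0]$ and once with $V^0=0$, and subtract the results. Both runs succeed with probability at least $7/8$, and (3) gives the cost.

To certify a run, suppose that $O_\ell$ is known exactly. One product gives the next block row, that is, the left side of (4). We check (4) modulo every prime factor of $q_\ell$, for the matrix $P$ that `Extend` used. This takes $O(4^\ell)$ products of order $n_\ell$ for each of $O(2^\ell\beta)$ primes, and the computation of the block row has the same cost. The total is $\tilde O(T_\ell(n))$.

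If the checks pass, the extension is correct whether or not the primes are good. The size bounds (1) are unconditional, so $O_{\ell+1}$ is exact. If a check fails, we restart. ∎

For $k=n$ the bound is $\tilde O(n^3\beta)$. This is optimal up to logarithmic factors, because the output has $\Theta(n^3\beta)$ bits when, for instance, all the entries of $A$ and $u$ equal $\lfloor2^\beta/n\rfloor$.

**Corollary 3.6.** *For $m\le n$, the maximal Krylov basis of $\mathrm{Orb}(A,U)$ over $\mathbb Q$ can be computed with probability at least $3/4$ in $\tilde O(n^3\beta)$ bit operations. For a successful run the cost is $\tilde O(n^\omega k^{3-\omega}\beta)$, where $k\geq1$ bounds the indices of this basis.*

*Proof.* The indices $d_j$ are the successive differences of the dimensions of $\mathrm{Orb}(A,[u_1\ \cdots\ u_j])$. These dimensions are preserved modulo every prime that does not divide a certain product of minors, which has $(n\beta)^{O(1)}$ bits. Compute the indices modulo a random prime in $\tilde O(n^\omega\beta)$ by [KG85] or [NPV24, Thm. 4.1]. Then discard the zero indices and apply Theorem 3.5. ∎

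## 4. Matrix powers via changes of modulus

Operation `Apply` produces coordinates $c$ of a vector that we want. It remains to form $C_\ell c$ for many $c$ at once. We could descend through `Reduce` with a fixed modulus, but the last product would then involve long entries on both sides. We shorten the modulus at every step instead.

### 4.1 Fractional parts of Krylov combinations

For a real matrix $Z$, let $\langle Z\rangle$ be its entrywise representative modulo 1 in $[-1/2,1/2)$. Let $|Z|_1$ be the largest absolute value of an entry of $\langle Z\rangle$.

**Algorithm 2** `Ascend`$(\ell,c)$

*Input:* an integer $4n\times N$ matrix $c$, reduced modulo $q_\ell$.
*Output:* a rational matrix $\Theta$ with $|\Theta-C_\ell c/q_\ell|_1\le1/(8X_\ell)$.

1. If $\ell=0$, compute $C_0c$ and return $\langle C_0c/q_0\rangle$ rounded to multiples of $1/(8X_0)$.
2. Put $q=q_{\ell-1}$ and $Y=2X_{\ell-1}$. Let $\tilde c$ be a nearest integer matrix to $qc/q_\ell$.
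3. Use `Reduce` to find $c'$ with $C_{\ell-1}c'\equiv C_\ell\tilde c\pmod q$.
4. Compute $[\Theta_1\ \ \Theta_2]=$ `Ascend`$(\ell-1,\ [c'\ \ Yc']\bmod q)$.
5. Return $\big\langle\Theta_1+\langle\Theta_2-Y\Theta_1\rangle/Y\big\rangle$.

**Lemma 4.1.** *Suppose that the $M_i^{(j)}$ are known for $j<\ell$ and $i<2t_j$. Algorithm `Ascend` is correct and uses $\tilde O(\sum_{j\le\ell}T_j(2^{\ell-j}N))$ bit operations.*

*Proof.* The case $\ell=0$ is clear. Let $\ell>0$ and put $Z=C_{\ell-1}c'/q$. By Step 3, $Z\equiv C_\ell\tilde c/q$ modulo 1. Since $q\ge X_{\ell-1}^5\ge8X_\ell^2$, Step 2 gives
$$|Z-C_\ell c/q_\ell|_1\le\frac{\|C_\ell\|}{2q}\le\frac1{16X_\ell}.$$

By induction, $\Theta_1\equiv Z+E_1$ and $\Theta_2\equiv YZ+E_2$ modulo 1, where the entries of $E_1$ and $E_2$ are bounded by $\varepsilon=1/(8X_{\ell-1})$. As $Y$ is an integer,
$$\Theta_2-Y\Theta_1\equiv E_2-YE_1 \pmod 1 .$$
The entries on the right are bounded by $(Y+1)\varepsilon<1/2$. Therefore $\langle\Theta_2-Y\Theta_1\rangle$ equals $E_2-YE_1$, and the returned matrix is congruent to $Z+E_2/Y$. This second error is at most $\varepsilon/Y=1/(16X_\ell)$, which proves correctness.

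By induction, the output at level $j$ has denominator dividing $2^{j+3}X_j$. All numbers at that level thus have $O(2^j\beta)$ bits, and there are $2^{\ell-j}N$ columns. Lemma 3.3 bounds the cost of Step 3, and Step 1 costs $\tilde O(T_0(2^\ell N))$. The other steps are softly linear in their data. ∎

We can now recover an integer vector from its coordinates. Write $X=X_\ell$ and $q=q_\ell$, and suppose that
$$C_\ell c\equiv y\pmod q,\qquad \|y\|\le X/4. \tag{5}$$
Call `Ascend` on $\lfloor q/X\rfloor c\bmod q$. Its output $\Theta$ is within $1/(8X)$ of $\lfloor q/X\rfloor y/q$ modulo 1. The latter is within $\|y\|/q\le1/(8X)$ of $y/X$. Hence rounding $X\Theta$ gives $y\bmod X$, and so $y$.

### 4.2 The powering algorithm

At level $\ell$, `Apply` only accepts multiples of $f_\ell$. The divisibility chain $f_0\mid f_1\mid\cdots$ lets us write any polynomial as a constant plus a sum of such multiples, each of a degree suited to its level.

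**Algorithm 3** `Power`$(A,U,k)$

*Input:* $A\in\mathbb Z^{n\times n}$, $U\in\mathbb Z^{n\times m}$, and $k\ge1$.
*Output:* $A^kU$.

1. Let $\lambda$ be minimal with $2^\lambda\ge\min(k,n)$. Make the random choices of Section 3.1, run `Descend`$(U,\lambda)$, and compute $f_0,\dots,f_\lambda$.
2. Put $g=x^k$ if $k\le n$, and $g=x^k\operatorname{rem}f_L$ otherwise.
3. Put $g_\ell=g\operatorname{rem}f_\ell$ for $\ell\le\lambda$, and $g_{\lambda+1}=g$.
4. For $\ell=0,\dots,\lambda$:
   - (a) compute $h_\ell=(g_{\ell+1}-g_\ell)/f_\ell$;
   - (b) write $h_\ell=\sum_j2^{j\beta2^\ell}h_{\ell,j}$, where the coefficients of $h_{\ell,j}\in\mathbb Z[x]$ are less than $2^{\beta2^\ell}$ in absolute value and $\deg h_{\ell,j}\le\deg h_\ell$;
   - (c) in one call to `Apply`, find coordinates of all the columns of the matrices $W_{\ell,j}=f_\ell(A)h_{\ell,j}(A)U$;
   - (d) in one call to `Ascend`, recover all the $W_{\ell,j}$ as explained after (5).
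5. Return $g_0U+\sum_{\ell,j}2^{j\beta2^\ell}W_{\ell,j}$.

**Theorem 4.2.** *Fix $\kappa\ge1$ and a feasible $\omega_\kappa$. If $mk\le n^\kappa$, Algorithm `Power` uses $\tilde O(n^{\omega_\kappa}\beta)$ bit operations and returns $A^kU$ with probability at least $15/16$. The same holds for $g(A)U$, for any given $g\in\mathbb Z[x]$ of degree at most $\min(k,n)$ with coefficients of $O(k\beta)$ bits.*

*Proof.* Assume that the primes are good. In Step 2 we have $g(A)=A^k$. For the second assertion this step is omitted.

Since $\deg f_0\le1$, the remainder $g_0$ is a constant. Since $f_\ell\mid f_{\ell+1}$, the division in Step 4(a) is exact, and it is exact for $\ell=\lambda$ by definition. Thus
$$g=g_0+\sum_{\ell\le\lambda}f_\ell h_\ell,\qquad\deg(f_\ell h_\ell)\le2^{\ell+1}\le t_\ell .$$
The inputs to `Apply` are therefore valid. A column $y$ of $W_{\ell,j}$ satisfies
$$\|y\|\le2^{(\beta+1)2^\ell}\cdot\big(2^{\beta2^\ell}\cdot2\cdot2^{\beta2^{\ell+1}}\big)\cdot2^\beta\le2^{6\beta2^\ell}\le X_\ell/4 .$$
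So (5) holds, and the output is $g(A)U$.

We now bound the cost. Let $f$ be one of the $f_\ell$, and let $e$ be its degree. The coefficient of $x^j$ in the inverse of its reversal is a complete symmetric function of its roots, so it is bounded by $2^{e+j+j\beta}$. Dividing a polynomial of degree $D$ with $s$-bit coefficients by $f$ therefore gives a quotient and a remainder with coefficients of $O(s+D\beta)$ bits.

It follows that $g$, the $g_\ell$ and the $h_\ell$ all have coefficients of $O(k\beta)$ bits. They are computed in $\tilde O(nk\beta)$, using binary powering of polynomials in Step 2.

Since $2^\ell\le2^\lambda<2k$, Step 4(b) produces $O(k/2^\ell)$ polynomials. Steps 4(c) and 4(d) thus handle
$$N=O(mk/2^\ell)=O(n^\kappa/2^\ell)$$
vectors. Inside `Ascend`, level $j$ handles $2^{\ell-j}N=O(n^\kappa/2^j)$ vectors. In `Descend`, level $j\le\lambda$ handles $m\le2n^\kappa/2^j$ vectors.

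By (2), each of the $O(\log^2n)$ terms $T_j(\cdot)$ that occur is $O(n^{\omega_\kappa}\beta)$. The final summation costs $\tilde O(nmk\beta)$, which is within the bound because $\omega_\kappa\ge\kappa+1$. ∎

As usual, repetition and a majority vote reduce the error probability. Taking $m=1$ and $\kappa=1$, and then $U=I$, gives the following.

**Corollary 4.3.** *For $k\le n$, a Monte Carlo algorithm computes $A^ku$ in $\tilde O(n^\omega\beta)$ bit operations. For fixed $\kappa\ge1$ and $k\le n^{\kappa-1}$, it computes $A^k$ in $\tilde O(n^{\omega_\kappa}\beta)$ bit operations.*

For $k=n^{\kappa-1}$, squaring has exponent $\omega(1,1,1)+\kappa-1$. The function $\omega(1,1,\kappa)-\kappa$ is convex and tends to 1 as $\kappa\to\infty$ [LR83]. If $\omega(1,1,1)>2$, it is therefore strictly smaller at every $\kappa>1$ than at $\kappa=1$. In that case the corollary beats squaring by a power of $n$, however small $\kappa-1>0$ is.

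For $k=n$, the bounds of [ADV+25] give the exponent $3.2501$ in place of $3.3714$. The preprints [OAI26, Uzn26] give $\omega(1,1,\kappa)\le\kappa+1+1/(4\kappa)$. With these, the cost is $\tilde O(n^{2+1/(4\kappa)+\varepsilon}k\beta)$ for $k=n^{\kappa-1}$, against $\tilde O(n^{9/4+\varepsilon}k\beta)$ for squaring.

## 5. Walks and cliques

Theorem 3.5 counts the walks of each length less than $n$, from one vertex of a graph to every other, in $\tilde O(n^3)$ bit operations. The matrix $A^n$ has about the same size as this output, so one might hope to compute it equally fast. The following reduction shows what this would imply.

**Theorem 5.1.** *Let $G$ be a simple graph on $n$ vertices and let $z_0,\dots,z_{e-1}$ be $e\ge1$ distinct vertices. Let $Y$ be the least power of two above $n$. In time $n^{2+o(1)}$ one can build a matrix $A$ of order $n'=n^{1+o(1)}$ with entries in $\{0,1,Y\}$, and an integer $k\le\min(n',e\,n^{o(1)})$, with the following property. For all vertices $i,j$, a designated entry of $A^k$ equals*
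$$\sum_{l<e}\#\{\text{common neighbours of }i,j,z_l\}\cdot Y^l .$$

*Proof.* Behrend's construction [Beh46] gives $e$ integers in $[1,M]$, with $e\le M\le e\,n^{o(1)}$, that contain no nontrivial three-term progression. Split the vertices of $G$ into $\lceil n/e\rceil$ groups of size at most $e$. Within each group, label the vertices $v$ by distinct integers $a_v$ from this set.

We define $A$ as the matrix of a weighted digraph. It has a source $\sigma_i$ and a sink $\tau_i$ for each vertex $i$ of $G$. Each group contributes two directed paths,
$$p_{-M}\to\dots\to p_{2M+e},\qquad p'_{1-e}\to\dots\to p'_M .$$
The arcs of the second path whose head has index at most 0 have weight $Y$. All other arcs have weight 1. For each $v$ in the group and each neighbour $i$ of $v$, add the arcs
$$\sigma_i\to p_{-a_v},\qquad p'_{a_v}\to\tau_i,\qquad\text{and, if }i=z_l,\quad p_{2M+e-2a_v-l}\to p'_{-l}.$$

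A walk from $\sigma_i$ to $\tau_j$ corresponds to an index $l$ and three vertices $v,v',v''$ of one group, adjacent to $i$, $z_l$ and $j$ respectively. Its weight is $Y^l$ and its length is
$$2M+e+3+(a_v+a_{v''}-2a_{v'}).$$
This equals $k=2M+e+3$ exactly when $v=v'=v''$. So the entry $(\sigma_i,\tau_j)$ of $A^k$ is as claimed. The order of $A$ is $n'=2n+\lceil n/e\rceil(4M+2e+1)\ge k$. ∎

The counts are less than $Y$, so they can be read off as digits. The direct way to compute them is one $n\times n$ by $n\times ne$ product, which is the shape that occurs in Corollary 4.3. For $e=n$, summing the counts over all triangles gives four times the number of 4-cliques.

**Corollary 5.2.** *Suppose that $A^k$ can be computed in $O(n^\tau)$ bit operations whenever $k\le n$ and the entries of $A$ have $O(\log n)$ bits. Then the 4-cliques of an $n$-vertex graph can be counted in time $n^{\tau+o(1)}$, by a randomized algorithm if the powering algorithm is randomized.*

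The bound of Eisenbrand and Grandoni [EG04] for 4-cliques is $n^{\omega(1,1,2)+o(1)}$. Corollary 4.3 attains this exponent for powering, and any smaller exponent would improve on theirs.

## 6. Block Hankel subroutine

We prove Lemma 2.2 by the standard passage to approximant bases. We need the rectangular cost $\mu(r,N)$ for many right-hand sides.

Put $G=\sum_{i\le2t-2}M_ix^{2t-1-i}$ and $\tilde h=\sum_{i<t}h_ix^{2t-1-i}$. For $\deg c<t$, block $i$ of $Hc$ is the coefficient of $x^{2t-1-i}$ in $Gc$. Thus $Hc=h$ if and only if $Gc-e\equiv\tilde h\pmod{x^{2t}}$ for some $e$ of degree less than $t$. Let
$$\mathcal M=\{(c,e)\in\mathbb F_p[x]^{2r}:Gc\equiv e\bmod x^{2t}\}.$$
The solutions of $Hc=h$ correspond to the elements of degree less than $t$ in the coset $v+\mathcal M$, where $v=(0,-\tilde h)$.

The algorithm of [GJV03] computes a column reduced basis $B$ of $\mathcal M$, with column degrees $\delta_j\le2t$, in $\tilde O(t\,\mu(r,1)\log p)$ bit operations. Write $B=\hat B\operatorname{diag}(x^{\delta_j})$. Reducedness means that $\hat B$ is invertible over $\mathbb F_p[[1/x]]$. Define
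$$\rho(v)=v-B\lfloor B^{-1}v\rfloor,$$
where $\lfloor\cdot\rfloor$ is the polynomial part of the expansion at infinity.

Entry $j$ of $B^{-1}v$ has degree at most $\deg v-\delta_j$. Hence $\deg\rho(v)\le\deg v$ for every $v$. Moreover $\rho(v)$ depends only on the coset of $v$. It therefore has minimal degree in this coset, and it gives a solution whenever one exists.

Computing $\rho$ needs $O(t)$ terms of $\hat B^{-1}$, which Newton iteration provides. For $N$ right-hand sides it then needs two products of a $2r\times2r$ matrix by a $2r\times N$ matrix, in degree $O(t)$. By Kronecker substitution these cost $\tilde O(t\,\mu(r,N)\log p)$.

Finally, by the predictable degree property [Kai80, Sec. 6.3], the elements of $\mathcal M$ of degree less than $t$ are polynomial combinations of the columns of $B$ with $\delta_j<t$. The top halves of these columns lie in $\ker H$. The required gcd is thus the gcd of their $O(r^2)$ entries, which costs $\tilde O(r^2t\log p)$. ∎

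## Appendix A. Generic projections

We prove Lemma 2.1.

Let $E$ be an invariant subspace and let $\pi$ be an irreducible polynomial. The number of invariant factors of $A$ on $E$ that are divisible by $\pi^j$ is
$$\dim\big(\ker\pi(A)\cap\pi(A)^{j-1}E\big)/\deg\pi .$$
This number is nondecreasing in $E$, so the $i$th invariant factor on $E$ divides $s_i$. If $E$ is generated by $r$ vectors, at most $r$ of these factors are nontrivial. This proves item 1.

For item 2, restrict $A$ to the sum $E$ of the first $r$ cyclic subspaces of a Frobenius decomposition. It has dimension $\nu_r<rt$. For $R\in E^r$, put $K(R)=[R\ \ AR\ \cdots\ A^{t-1}R]$. Choose $R$ that generates $E$ and maximizes the rank of $K(R)$. This is possible because both conditions define nonempty Zariski open sets. Take a nonzero $c\in\ker K(R)$.

For every $R'\in E^r$ we have $K(R')c\in\operatorname{im}K(R)$. Otherwise $K(R+\varepsilon R')$ would have larger rank for small $\varepsilon\ne0$. Let $f$ be a nonzero entry of the polynomial vector $c$. Letting only the corresponding column of $R'$ be nonzero gives $f(A)E\subseteq\operatorname{im}K(R)$.

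Since $\deg f<t$, dividing $x^i$ by $f$ shows that the columns of every $A^iR$ lie in $\operatorname{im}K(R)$. Hence $\operatorname{im}K(R)=E$.

The same argument for the transpose of $A|_E$ gives $r$ linear forms on $E$ whose first $t$ iterates span the dual of $E$. Extend them to $\mathbb Q^n$ and take them as the rows of $V^{\mathsf T}$. The block Hankel matrix is then a surjection onto $E$ followed by an injection, so it has rank $\nu_r$. ∎

## References

[ADV+25] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32, 1946.

[Ber04] D. J. Bernstein. Scaled remainder trees. Manuscript, 2004.

[BNY23] A. Bostan, V. Neiger, S. Yurkevich. Beating binary powering for polynomial matrices. ISSAC 2023. arXiv:2302.04299.

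[BV11] Z. Brakerski, V. Vaikuntanathan. Efficient fully homomorphic encryption from (standard) LWE. FOCS 2011.

[Cop94] D. Coppersmith. Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. *Math. Comp.* 62, 1994.

[EG04] F. Eisenbrand, F. Grandoni. On the complexity of fixed parameter clique and dominating set. *Theoret. Comput. Sci.* 326, 2004.

[GG13] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[Gie95] M. Giesbrecht. Nearly optimal algorithms for canonical matrix forms. *SIAM J. Comput.* 24, 1995.

[GJV03] P. Giorgi, C.-P. Jeannerod, G. Villard. On the complexity of polynomial matrix computations. ISSAC 2003.

[JV05] C.-P. Jeannerod, G. Villard. Essentially optimal computation of the inverse of generic polynomial matrices. *J. Complexity* 21, 2005.

[Kai80] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

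[KG85] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.* 36, 1985.

[KV04] E. Kaltofen, G. Villard. On the complexity of computing determinants. *Comput. Complexity* 13, 2004.

[LR83] G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23, 1983.

[NPV24] V. Neiger, C. Pernet, G. Villard. Computing Krylov iterates in the time of matrix multiplication. ISSAC 2024. arXiv:2402.07345.

[OAI26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[Uzn26] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

[Vil26] G. Villard. On computing the determinant over a ring. arXiv:2611.07786, 2026.
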